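# Lambda-Skip Connections Revisited: the exact threshold and rate for preventing rank collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank collapse is the tendency of the tokens of a deep sequence model to merge as they pass through its layers. Arangath Joseph et al. (2025) showed that weighting the skip connection by a parameter $\lambda$ limits the speed of this process in transformers and State Space Models (SSMs). Their guarantee has a hypothesis on the input that no normalized sequence satisfies unless $|\lambda|$ grows linearly with both depth and embedding dimension. We remove this hypothesis and determine the worst case exactly. Let $g$ be the gain of a block, which for attention is the spectral norm of the value matrix. If $|\lambda|>g$, then on every input, every layer retains at least a fraction $(|\lambda|-g)/(|\lambda|+g)$ of the diameter of the tokens. The threshold and the fraction are optimal, both for softmax transformers and for SSMs. We then show that drawing the sign of $\lambda$ at random in each layer improves the rate to $(\lambda^2-g^2)/(\lambda^2+g^2)$, for arbitrary fixed weights. The skip strength needed for $K$ layers thus falls from $\Theta(Kg)$ to $\Theta(\sqrt K g)$, and no choice of signs achieves a smaller order. The bounds also cover multiple heads, masks, MLPs and gated attention.

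## 1 Introduction

In a deep stack of attention layers, the representations of different tokens can converge to one vector (Dong et al., 2021). This phenomenon, called rank collapse, destroys information and makes gradients vanish (Noci et al., 2022). Dong et al. identified skip connections as the main remedy, and posed the problem of finding a tight lower bound on token diversity in their presence.

For networks with LayerNorm, the strongest guarantee we know that allows arbitrary weights is due to Arangath Joseph et al. (2025). They multiply the skip connection by $\lambda$ and bound the rank collapse measure $\mu$ after $K$ layers by $\mu(Y^{(K)})^2\ge a^K\mu(Y^{(0)})^2$. However, their theorem needs $\mu(Y^{(0)})^2$ to exceed a quantity that grows like $a^{-K}$, whereas $\mu^2$ is at most the sequence length. For a given $\lambda$ it therefore covers only boundedly many layers, and it excludes inputs that are already close to collapse. They give no necessary condition on $\lambda$, and they leave tighter bounds, MLPs and gating for future work.

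We address these questions in the same model. Our contributions are the following:

- We prove a lower bound for **every input and every depth**, for transformers and SSMs (Theorem 4.1). Its threshold and rate depend only on $\lambda$ and the gain of the block.
- We show that the threshold is **necessary** and that the rate is **exact** (Propositions 4.2 and 4.3).
- We show that **random signs** replace the ratio $g/|\lambda|$ in the rate by its square, again with the optimal constant (Theorem 5.1).
- We characterize the skip strengths that prevent collapse at **infinite depth**. The ratios $g_k/|\lambda_k|$ must be summable for fixed signs, and square summable for random signs (Corollary 5.2).

## 2 Related Works

**Rank Collapse.** Dong et al. (2021) proved doubly exponential collapse for pure attention. Geshkovski et al. (2025) and Karagodin et al. (2025) study clustering on the sphere in continuous time, mainly for special value matrices. Wang et al. (2026) analyze collapse in post-norm transformers at initialization, under an equal-correlation approximation. These works explain why collapse happens. We ask how fast it can happen over all weights and inputs.

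**Skip Connections.** Scaled skip connections appear in He et al. (2016). The work closest to ours is Arangath Joseph et al. (2025), whose condition on $\lambda$ is restated, up to a constant, in the survey of Amo Alonso and Pavone (2026). Cirrincione (2026) argues that skip connections generically obstruct exact loss of rank, without a rate. Alman and Song (2025) study a different degeneracy, the approximation of a deep network by one layer. Scaling the residual branch by $1/\sqrt K$ is well known for random weights (Noci et al., 2022; Marion et al., 2022), where it leads to diffusion limits (Fedorov et al., 2026; Koubbi et al., 2026). That literature motivates Section 5. Our result there is non-asymptotic and uses only one random bit per layer.

**LayerNorm.** Wu et al. (2024) bound $\mu$ from above for attention with LayerNorm and no skip connection. They track the smallest inner product between two tokens, or equivalently the diameter, as is standard in consensus theory. We use the same quantity for a lower bound. When all tokens are multiplied by a single matrix, the distortion of angles is governed by the classical Wielandt inequality (Horn and Johnson, 2013), in which the same ratio as ours appears. Our setting adds arbitrary input-dependent mixing between tokens.

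## 3 Problem Setup

### 3.1 Sequence Model Architecture

Let $N,d\ge2$. The output of layer $k$ is $Y^{(k)}\in\mathbb R^{N\times d}$, and its rows are the tokens. We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row sum and column sum. The diameter of a matrix $Y$ with rows $y_i$ is
$$\Delta(Y)=\max_{i,j}|y_i-y_j|.$$

**Skip connection and LayerNorm.** Following Arangath Joseph et al. (2025), layer $k$ computes
$$Y^{(k)}=D^{(k)}\big(\lambda_kY^{(k-1)}+O^{(k)}\big).\tag{1}$$
Here $\lambda_k\neq0$, the matrix $O^{(k)}$ is the output of a block applied to $Y^{(k-1)}$, and the positive diagonal matrix $D^{(k)}$ scales each row to unit norm. As in their proof, the rows of $Y^{(0)}$ also have unit norm.

**Main mechanism.** Attention and SSMs share the form $O=MYC_V$ (Ali et al., 2024; Dao and Gu, 2024). We assign to each block a *gain* $g>0$, a constant for which the bound below holds on all inputs with unit rows.

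- An *attention block* is $O=\sum_\ell M_\ell YW_\ell$, with one row-stochastic matrix $M_\ell$ per head and $\sum_\ell\|W_\ell\|_2\le g$.
- A *recurrent block* is $O=MY$, where $M$ has entries of either sign and $\|M\|_\infty\le g$.

The mixing matrices may depend on $Y$ in any way, so all scores, masks and selection mechanisms are allowed. For an SSM with $|M_{ij}|\le c\alpha^{i-j}$ for $i\ge j$ and $0\le\alpha<1$, one can take $g=c/(1-\alpha)$.

**Other components.** A *Lipschitz block* is one whose output rows satisfy $|o_i|\le L_0$ and $\Delta(O)\le L_1\Delta(Y)$. Its gain is $g=\sqrt{L_0^2+L_1^2}$. Every token-wise Lipschitz MLP is of this kind. So is attention of gain $g'$ multiplied entrywise by a token-wise gate: if the entries of the gate are bounded by $G_0$ and are $G_1$-Lipschitz, take $L_0=G_0g'$ and $L_1=(G_0+G_1)g'$.

A *network* is any stack of layers (1) with blocks of these three kinds. We write $g_k$ for the gain of layer $k$ and set $\varepsilon_k=g_k/|\lambda_k|$.

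### 3.2 Problem Statement

The rank collapse measure is $\mu(Y)=\|Y-\frac1N\mathbf 1\mathbf 1^\top Y\|_F$. It satisfies
$$\mu(Y)^2=\min_c\sum_i|y_i-c|^2=\frac1{2N}\sum_{i,j}|y_i-y_j|^2.$$
Hence $\mu(Y)^2\le N$ for unit rows, and
$$\tfrac12\Delta(Y)^2\le\mu(Y)^2\le\tfrac{N-1}2\Delta(Y)^2.\tag{2}$$
We abbreviate $\mu_k=\mu(Y^{(k)})$ and $\Delta_k=\Delta(Y^{(k)})$. The result we improve is the following.

**Theorem A** (Arangath Joseph et al., 2025, Theorem 4.1). *Let $\lambda_k=\lambda$ and $O^{(k)}=M^{(k)}Y^{(k-1)}C_V^{(k)}$. Put $S=\sup_k\|C_V^{(k)}\|_F$ and $C_M=\sup_k\|M^{(k)}\|_F$. If $a>0$, $\lambda^2>a(SC_M+|\lambda|)^2$ and*
$$\mu_0^2\ge\frac1{a^K}\cdot\frac{2|\lambda|NdSC_M}{\lambda^2-a(SC_M+|\lambda|)^2},\tag{3}$$
*then $\mu_K^2\ge a^K\mu_0^2$.*

The original has $\lambda$ in the numerator of (3). The example in Proposition 4.4 shows that it must be read as $|\lambda|$.

Hypothesis (3) implies
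$$2NdSC_M/|\lambda|\le(1-a)a^K\mu_0^2.\tag{4}$$
Since $\mu_0^2\le N$ and $K(1-a)a^K\le 1/e<2/5$, Theorem A applies to no input at all unless
$$|\lambda|>5\,dK\,SC_M.\tag{5}$$
For transformers that paper takes $C_M=\sqrt N$. Our goal is the weakest condition on $\lambda$, and the best rate, that are valid for all inputs and depths.

## 4 Lambda-Skip Connection: the exact condition to prevent rank collapse

Section 4.1 shows that $|\lambda|>g$ suffices. Section 4.2 shows that this condition is necessary and that the resulting rate is tight. Section 4.3 treats a larger and a smaller class of blocks.

### 4.1 A skip strength above the gain is sufficient

Define
$$R_K=\prod_{k=1}^K\frac{|\lambda_k|-g_k}{|\lambda_k|+g_k}.$$

**Theorem 4.1 (Lower bound for every input and depth).** *Consider a network with $|\lambda_k|>g_k$ for all $k$. The following hold for every input and every $K$.*

*(i) We have*
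$$\Delta_K\ge R_K\,\Delta_0\qquad\text{and}\qquad\mu_K^2\ge\frac{R_K^2}{N-1}\,\mu_0^2.$$

*(ii) Suppose that each block is a single attention head or a recurrent block, written as $O=MYC_V$. If $\|C_V\|_2\sqrt{\|M\|_1\|M\|_\infty}\le h_k<|\lambda_k|$ in layer $k$, then*
$$\mu_K\ge\mu_0\prod_{k=1}^K\frac{|\lambda_k|-h_k}{|\lambda_k|+g_k}.$$

*Proof outline.* LayerNorm multiplies two tokens by different factors $s$ and $t$, so controlling their difference is not enough. We control all the combinations $sy_i-ty_j$ at once. On the unit sphere, a farthest pair maximizes $|sy_i-ty_j|$ for every $s,t\ge0$, and averaging by attention cannot exceed this maximum. For recurrent blocks we project onto the direction joining a farthest pair. Part (ii) sums estimates over all tokens. Appendix A.1 gives the full proof. ∎

For a single-head transformer, condition (5) is replaced by $|\lambda|>\|W_V\|_2$. The factors $d$, $K$ and $\sqrt N$ disappear, and the spectral norm replaces the Frobenius norm.

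Part (ii) has exactly the form of Theorem A, with $a=\big((|\lambda|-h)/(|\lambda|+g)\big)^2$ and without hypothesis (3). For attention one can always take $h=g\sqrt N$. For doubly stochastic attention and for linear time-invariant (LTI) SSMs, $\|M\|_1=\|M\|_\infty$. In these cases one can take $h=g$, which gives $\mu_K\ge R_K\mu_0$.

**Remark 4.1.** Recurrent blocks also retain every singular value. For any column vector $w$,
$$\|D(\lambda I+M)Yw\|_\infty\ge\frac{|\lambda|-g}{|\lambda|+g}\|Yw\|_\infty.$$
A stack of such blocks therefore satisfies $|Y^{(K)}w|\ge R_K|Y^{(0)}w|/\sqrt N$. By the min-max principle, each singular value of $Y^{(K)}$ is at least $R_K/\sqrt N$ times the corresponding singular value of $Y^{(0)}$.

### 4.2 A skip strength above the gain is necessary

#### 4.2.1 Below the threshold, one layer can collapse the input

**Proposition 4.2.** *Let $0<|\lambda|<g$. There are a softmax attention layer of gain $g$ and an input with $\mu_0>0$ such that $\mu_1=0$. If $|\lambda|=g$, the ratio $\mu_1/\mu_0$ can be arbitrarily small. Both statements also hold for LTI SSMs.*

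*Proof outline.* We choose the block to cancel the component of the skip connection that separates two tokens. See Appendix A.2. ∎

Thus a positive collapse rate can be guaranteed over all blocks of gain $g$ if and only if $|\lambda|>g$.

#### 4.2.2 Tightness of the lower bound in Theorem 4.1

**Proposition 4.3.** *Fix $K\ge1$, $d\ge2$ and parameters with $|\lambda_k|>g_k$. The infima below range over weights with these gains and inputs with $\mu_0>0$.*

*(i) For single-head softmax transformers and every even $N$,*
$$\inf\frac{\Delta_K}{\Delta_0}=R_K,\qquad \frac{R_K^2}{N-1}\le\inf\frac{\mu_K^2}{\mu_0^2}\le\frac{R_K^2}{1+\varepsilon_1^2(N-2)/2}.$$

*(ii) For LTI SSMs, with the infimum also taken over $N$,*
$$\inf\frac{\Delta_K}{\Delta_0}=\inf\frac{\mu_K}{\mu_0}=R_K.$$

*Proof outline.* For attention, the value matrix amplifies the common direction of the tokens and damps the direction that separates them. For SSMs, we apply a one-step delay to an alternating sequence. See Appendix A.2. ∎

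The rate is therefore exact at every depth. Part (i) also shows that, for fixed $\varepsilon_1$, the prefactor $1/(N-1)$ has the correct order.

### 4.3 Arbitrary blocks and nonnegative mixing

Theorem A formally allows a signed $M$ together with a general $C_V$, which is neither attention nor a recurrent block. In that generality a condition on the input cannot be avoided. An additive estimate still holds, and it also applies to gated SSMs.

**Proposition 4.4.** *Let $O^{(k)}$ be any function of $Y^{(k-1)}$ for which (1) is defined. Then*
$$|\mu_k-\mu_{k-1}|\le2\|O^{(k)}\|_F/|\lambda_k|.$$
*In the setting of Theorem A this gives $\mu_K^2\ge\mu_0^2-4NKSC_M/|\lambda|$, which implies Theorem A. In that setting one can have $\mu_1=0<\mu_0$ with $SC_M/|\lambda|$ arbitrarily small.*

With more structure, the decay disappears. Arangath Joseph et al. observed better diversity for negative $\lambda$ and suggested negative feedback as the reason. The next result proves such an effect for nonnegative mixing, which includes attention with $W_V=I$. It is a discrete counterpart of the repulsive dynamics discussed by Geshkovski et al. (2025).

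**Proposition 4.5.** *Suppose that every block is $O=MY$ with $M$ entrywise nonnegative, and that $\lambda_k<-g_k$. Then $\Delta_K\ge\min\{\Delta_0,\sqrt2\}$ for all $K$.*

Both propositions are proved in Appendix A.3.

## 5 Lambda-Skip Connection with random signs

The extremal weights of Proposition 4.3 are adapted to the sign of $\lambda_k$. We now fix the weights first and set $\lambda_k=\sigma_k|\lambda_k|$, where the $\sigma_k$ are independent uniform signs. Define
$$\widetilde R_K=\prod_{k=1}^K\frac{\lambda_k^2-g_k^2}{\lambda_k^2+g_k^2}.$$

**Theorem 5.1 (Lower bound with random signs).** *Fix a network with $|\lambda_k|>g_k$ and an input with $\Delta_0>0$. Then $\widetilde R_K\Delta_0/\Delta_K$ is a supermartingale. In particular,*
$$\mathbb E[\Delta_0/\Delta_K]\le1/\widetilde R_K.\tag{6}$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta_K\ge\delta\widetilde R_K\Delta_0\quad\text{and}\quad\mu_K^2\ge\frac{\delta^2\widetilde R_K^2}{N-1}\mu_0^2\qquad\text{for all }K\text{ simultaneously}.$$
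*For every $K$, the constant in (6) is optimal among softmax transformers.*

*Proof outline.* A sum-of-squares identity bounds the reciprocal of the new diameter by a product of square roots of quantities that are affine in $\sigma_k$. After Cauchy–Schwarz, averaging over the sign removes their linear terms. Appendix A.4 gives the full proof. ∎

The signs can also be chosen deterministically for a finite set of non-collapsed inputs. In each layer, take the sign that gives the smaller average of $\Delta_0/\Delta_k$. By the supermartingale inequality, this average stays at most $1/\widetilde R_k$.

**Corollary 5.2 (Infinite depth).** *Fix gains and skip magnitudes with $0<\varepsilon_k<1$, and consider inputs with $\mu_0>0$.*

*(i) For a fixed sequence of signs, $\inf_K\mu_K>0$ holds for every network and input if and only if $\sum_k\varepsilon_k<\infty$.*

*(ii) For random signs, $\inf_K\mu_K>0$ holds almost surely for each network and input if and only if $\sum_k\varepsilon_k^2<\infty$. If this sum diverges, there are a softmax transformer and an input with $\mu_K\to0$ for every sequence of signs.*

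For example, with constant gain $g$, the schedule $|\lambda_k|=g(k+1)^{2/3}$ prevents collapse with random signs, but gives no such guarantee with fixed signs.

For constant $|\lambda|$ and $g$, the same bounds and examples settle the finite-depth scaling. Retaining a small fixed fraction of the diameter over $K$ layers takes $|\lambda|=\Theta(Kg)$ with fixed signs. With random signs and a fixed success probability, it takes $|\lambda|=\Theta(\sqrt Kg)$.

The square-root improvement extends to arbitrary blocks in additive form.

**Proposition 5.3.** *For the blocks of Proposition 4.4 and random signs,*
$$\mathbb E(\mu_K-\mu_0)^2\le5\sum_{k=1}^K\mathbb E\|O^{(k)}\|_F^2/\lambda_k^2.$$

Corollary 5.2 and Proposition 5.3 are proved in Appendix A.5.

## 6 Conclusion

We determined when a lambda-skip connection protects transformers and SSMs from rank collapse, and by how much. The condition is $|\lambda|>g$, and the worst-case factor per layer is $(|\lambda|-g)/(|\lambda|+g)$, with no restriction on input or depth. Random signs improve the rate to $(\lambda^2-g^2)/(\lambda^2+g^2)$.

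**Limitations and Future Work.** This work is theoretical and concerns model (1), which has no pre-normalization and no learned LayerNorm gain. Gated SSMs, and SSMs with a different mixing matrix in each channel, are in general covered only by the additive bounds. The extremal transformers use large query and key weights. Uniform attention already reaches the factor $|\lambda|/(|\lambda|+g)$ (Appendix A.5), so bounding those weights could change constants but not the scaling with $K$. Finally, Theorem 5.1 needs weights that are independent of the signs. We do not know whether its benefit persists during training.

## A Appendix

When treating one layer we drop its index and write
$$u_i=o_i/\lambda,\qquad\rho_i=|y_i+u_i|,\qquad y_i'=(y_i+u_i)/\rho_i.$$
The output of the layer is $\operatorname{sign}(\lambda)Y'$, so its measures are $\Delta'=\Delta(Y')$ and $\mu'=\mu(Y')$. For all three kinds of block, $|u_i|\le\varepsilon$. Hence $1-\varepsilon\le\rho_i\le1+\varepsilon$, and the layer is defined when $\varepsilon<1$.

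We repeatedly use the following identity for unit vectors $x,y$:
$$|sx-ty|^2=(s-t)^2+st\,|x-y|^2.\tag{7}$$

### A.1 Proof of the Lower Bound (Theorem 4.1)

**Lemma A.1.** *Let $i,j$ satisfy $|y_i-y_j|=\Delta>0$.*

*(a) For an attention or Lipschitz block, $|su_i-tu_j|\le\varepsilon|sy_i-ty_j|$ for all $s,t\ge0$.*

*(b) For a recurrent block, let $n=(y_i-y_j)/\Delta$, $p_i=2\langle u_i,n\rangle/\Delta$ and $p_j=-2\langle u_j,n\rangle/\Delta$. Then $|p_i|,|p_j|\le\varepsilon$ and*
$$\Delta'\ge\frac\Delta2\left(\frac{1+p_i}{\rho_i}+\frac{1+p_j}{\rho_j}\right).$$

*Proof.* (a) By (7), $|sy_l-ty_m|\le|sy_i-ty_j|$ for all $l,m$. For a row-stochastic $M$,
$$s(MY)_i-t(MY)_j=\sum_{l,m}M_{il}M_{jm}(sy_l-ty_m)\tag{8}$$
is a convex combination of these vectors. Multiplying by $W_\ell/\lambda$ and summing over heads proves the claim for attention. For a Lipschitz block, Cauchy–Schwarz and (7) give
$$|so_i-to_j|\le L_0|s-t|+L_1\min(s,t)\Delta\le g\sqrt{(s-t)^2+st\Delta^2}=g|sy_i-ty_j|.$$

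(b) Since the tokens have unit norm, $\langle y_i,n\rangle=\Delta/2=-\langle y_j,n\rangle$. Every token is within distance $\Delta$ of both $y_i$ and $y_j$, so $|\langle y_l,n\rangle|\le\Delta/2$ for all $l$. As $\|M/\lambda\|_\infty\le\varepsilon$, this gives $|p_i|,|p_j|\le\varepsilon$. The displayed inequality is $\Delta'\ge\langle y_i'-y_j',n\rangle$. ∎

**Part (i).** We may assume $\Delta>0$. In case (a), take $s=1/\rho_i$ and $t=1/\rho_j$. Then
$$\Delta'\ge|y_i'-y_j'|\ge(1-\varepsilon)|sy_i-ty_j|\ge(1-\varepsilon)\sqrt{st}\,\Delta\ge\frac{1-\varepsilon}{1+\varepsilon}\Delta.$$
In case (b) the same bound is immediate. Iterating gives $\Delta_K\ge R_K\Delta_0$, and (2) gives the bound on $\mu_K$.

**Part (ii), attention.** For every pair $i,j$, let $t=\sqrt{\rho_j/\rho_i}$ and define
$$P_{ij}=|ty_i-t^{-1}y_j|,\qquad Q_{ij}=|t(MY)_i-t^{-1}(MY)_j|,\qquad U_{ij}=(t-t^{-1})^2.$$
Since $t(y_i+u_i)-t^{-1}(y_j+u_j)=\sqrt{\rho_i\rho_j}\,(y_i'-y_j')$, we have
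$$P_{ij}\le(1+\varepsilon)|y_i'-y_j'|+\frac{\|C_V\|_2}{|\lambda|}Q_{ij}.\tag{9}$$
Put $U=\sum_{i,j}U_{ij}$. By (7), $\|P\|_F^2=U+2N\mu^2$.

Let $c_l$ be the column sums of $M$. They add up to $N$, so $\|M\|_1\ge1$. Let $\bar y$ be the mean token. By (7), (8) and convexity,
$$\|Q\|_F^2\le U+\sum_{l,m}c_lc_m|y_l-y_m|^2\le U+2N\sum_lc_l|y_l-\bar y|^2\le\|M\|_1\|P\|_F^2.$$
Taking Frobenius norms in (9) yields
$$(1+\varepsilon)\sqrt{2N}\,\mu'\ge(1-h/|\lambda|)\|P\|_F\ge(1-h/|\lambda|)\sqrt{2N}\,\mu,$$
which is the claim for one layer.

**Part (ii), recurrent blocks.** Let $E_{ij}=|M_{ij}/\lambda|$. Fix $i$, and let $\theta_j\in[0,\pi]$ be the angle between $y_j$ and $y_i'$. Projecting $\rho_iy_i'=y_i+\sum_j(M_{ij}/\lambda)y_j$ onto the orthogonal complement of $y_i'$ gives
$$\sin\theta_i\le\sum_jE_{ij}\sin\theta_j.$$
Moreover $\theta_i<\pi/2$, because $\langle y_i,y_i+u_i\rangle\ge1-\varepsilon>0$.

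The function $\psi(s)=\sqrt{1+s}-\sqrt{1-s}$ is increasing and convex on $[0,1]$, with $\psi(0)=0$. It satisfies $\psi(\sin\theta)\le2\sin(\theta/2)$ on $[0,\pi]$, with equality on $[0,\pi/2]$. Since $\sum_jE_{ij}\le1$, Jensen's inequality gives
$$|y_i-y_i'|=\psi(\sin\theta_i)\le\sum_jE_{ij}\psi(\sin\theta_j)\le\sum_jE_{ij}|y_j-y_i'|.$$
Let $c$ be the mean row of $Y'$, and put $v_i=|y_i-c|$ and $v_i'=|y_i'-c|$. The triangle inequality now gives $v\le(1+\varepsilon)v'+Ev$ entrywise. We have $|v|\ge\mu$, $|v'|=\mu'$ and $\|E\|_2\le\sqrt{\|E\|_1\|E\|_\infty}\le h/|\lambda|$. Hence $(1-h/|\lambda|)\mu\le(1+\varepsilon)\mu'$. Iterating over the layers completes the proof. ∎

### A.2 Proofs of Necessity and Tightness

The examples use two coordinates and are padded with zeros when $d>2$. We take $\lambda_k>0$. For a negative $\lambda_k$ we negate the block. This changes the tokens only by a global sign, because the blocks below are odd functions of $Y$.

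- **[Sys-A]** is softmax attention with scores $\beta\,Y_{i2}Y_{j2}$ and $W_V=g\operatorname{diag}(1,-1)$.
- **[Sys-B]** is the LTI SSM with $A=\begin{pmatrix}0&0\\1&0\end{pmatrix}$, $B=(1,0)^\top$ and $C=(0,g)$. Its mixing matrix has entries $M_{ij}=CA^{i-j}B$ for $i\ge j$. Thus $o_1=0$, and $o_i=gy_{i-1}$ for $i\ge2$.

Both have gain $g$.

**Proof of Proposition 4.2.** Give [Sys-A] the two tokens $(\cos\theta,\pm\sin\theta)$, with $0<\theta<\pi/2$. Before normalization, the outputs are
$$\big((\lambda+g)\cos\theta,\ \pm(\lambda-g\tau)\sin\theta\big),\qquad\tau=\tanh(\beta\sin^2\theta).$$
If $\lambda<g$, choose $\beta$ so that $\tau=\lambda/g$, and the outputs coincide. If $\lambda=g$, let $\beta\to\infty$.

For [Sys-B] with $\lambda<g$, the input $(y,-y)$ is mapped to $(y,y)$. For $\lambda=g$, apply Proposition 4.3(ii), proved below, with $K=1$ and gains increasing to $g$. ∎

**Proof of Proposition 4.3(i).** The lower bounds are Theorem 4.1. For the upper bounds, use [Sys-A] with parameters $g_k,\beta_k$.

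As $\beta_k\to\infty$, the layer converges pointwise to a hard attention layer. There, a token with positive second coordinate attends to the tokens with the largest second coordinate, and a token with negative second coordinate attends to those with the smallest. A token with zero second coordinate attends uniformly. Softmax layers are continuous in their input. Sending $\beta_1,\dots,\beta_K$ to infinity in this order therefore gives the output of the hard network, and it suffices to analyze that network.

Take tokens $(\sqrt{1-\xi^2},\xi)$. Two *outer* tokens have $\xi=\pm\theta$, for a small $\theta>0$. Half of the others have $\xi=\varepsilon_1\theta$, and half have $\xi=-\varepsilon_1\theta$.

The first layer sends these $N-2$ inner tokens to $(1,0)$. They stay there afterwards, since the mean second coordinate is zero by symmetry. Each outer token always attends to itself, so layer $k$ multiplies its slope by $(1-\varepsilon_k)/(1+\varepsilon_k)$. As $\theta\to0$,
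$$\Delta_0\sim2\theta,\qquad\Delta_K\sim2R_K\theta,\qquad\mu_0^2\sim\big(2+(N-2)\varepsilon_1^2\big)\theta^2,\qquad\mu_K^2\sim2R_K^2\theta^2.$$
Both upper bounds follow. ∎

**Proof of Proposition 4.3(ii).** The lower bounds are Theorem 4.1 with $h_k=g_k$. For the upper bounds, give [Sys-B] the tokens $(\cos(\theta\xi_i),\sin(\theta\xi_i))$ with $\xi_i=(-1)^ii$.

To first order in $\theta$, layer $k$ acts on the angles by the row-stochastic map
$$(T_k\xi)_1=\xi_1,\qquad(T_k\xi)_i=\frac{\xi_i+\varepsilon_k\xi_{i-1}}{1+\varepsilon_k}\quad(i\ge2).$$
For our vector $\xi$, substitution gives $\big\|T_k\xi-\frac{1-\varepsilon_k}{1+\varepsilon_k}\xi\big\|_\infty\le1$. By induction,
$$\|T_K\cdots T_1\xi-R_K\xi\|_\infty\le K.$$
The range and the standard deviation of the entries of $\xi$ are both of order $N$. Letting $\theta\to0$ and then $N\to\infty$, both $\Delta_K/\Delta_0$ and $\mu_K/\mu_0$ tend to $R_K$. ∎

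### A.3 Proofs for Arbitrary Blocks and Nonnegative Mixing

**Proof of Proposition 4.4.** For any block,
$$|y_i'-y_i|\le|1-\rho_i|+|u_i|\le2|u_i|.\tag{10}$$
The first claim follows because $\mu$ is 1-Lipschitz in the Frobenius norm.

In the setting of Theorem A, $\|O^{(k)}\|_F\le\sqrt N SC_M$ and $\mu_k+\mu_{k-1}\le2\sqrt N$. Each layer therefore lowers $\mu^2$ by at most $4NSC_M/|\lambda|$. If (3) holds, then (4) and $d\ge2$ give
$$\mu_K^2\ge\big(1-K(1-a)a^K\big)\mu_0^2\ge a^K\mu_0^2.$$
The last step uses $1-a^K=(1-a)\sum_{k=0}^{K-1}a^k\ge K(1-a)a^K$.

For the final claim, identify $\mathbb R^2$ with $\mathbb C$. Take the two tokens $e^{\pm\mathrm i\theta}$, let $C_V$ be multiplication by $\mathrm i$, and let $M=\lambda\tan\theta\operatorname{diag}(-1,1)$. Before normalization, both outputs equal
$$\lambda e^{\pm\mathrm i\theta}(1\mp\mathrm i\tan\theta)=\lambda/\cos\theta.$$
Here $SC_M/|\lambda|=2\tan\theta$, which tends to zero with $\theta$. ∎

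**Proof of Proposition 4.5.** Put $E=M/|\lambda|$. Then $Y=(I-E)^{-1}\operatorname{diag}(\rho)Y'$, and $(I-E)^{-1}=\sum_{m\ge0}E^m$ is entrywise nonnegative. Hence $Y^{(0)}=\pm HY^{(K)}$ for some nonnegative matrix $H$. All tokens have unit norm, so each row sum of $H$ is at least 1.

Suppose $\Delta_K\le\sqrt2$. All inner products between output tokens are then at least $\gamma=1-\Delta_K^2/2\ge0$. It follows that
$$\langle y_i^{(0)},y_j^{(0)}\rangle\ge\gamma\sum_{l,m}H_{il}H_{jm}\ge\gamma$$
for all $i,j$, that is, $\Delta_0\le\Delta_K$. ∎

### A.4 Proof of the Lower Bound with Random Signs (Theorem 5.1)

**Lemma A.2.** *In the setting of Lemma A.1(a), with $0<\varepsilon<1$, put*
$$w=y_i-y_j,\qquad\omega=u_i-u_j,\qquad F=(1+\varepsilon^2)\Delta^2-2\langle w,\omega\rangle.$$
*Then $F>0$ and*
$$|y_i'-y_j'|\sqrt{F\rho_i\rho_j}\ge(1-\varepsilon^2)\Delta^2.$$

*Proof.* Since $|\omega|\le\varepsilon|w|$, we have $F\ge(1-\varepsilon)^2\Delta^2>0$.

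Consider the quadratic form
$$q(s,t)=|sy_i-ty_j|^2-\varepsilon^{-2}|su_i-tu_j|^2.$$
It is nonnegative for $s,t\ge0$. We can therefore write $q(s,t)=(c_1s-c_2t)^2+Tst$ with $c_1,c_2\ge0$. The square has infimum zero on $\{s,t>0,\ st=1\}$, so $T\ge0$. Also $T\le q(1,1)\le\Delta^2$.

Let $s,t>0$ and $\kappa=\sqrt{st}$. Using $(s-1)(t-1)=(\kappa-1)^2-(s+t-2\kappa)$ and $s+t\ge2\kappa$, we get
$$q(s-1,t-1)\ge T(s-1)(t-1)\ge-\Delta^2(s+t-2\kappa).\tag{11}$$

Set $\eta=sy_i-ty_j$ and $\alpha=su_i-tu_j$. The following identity holds for any four vectors, as one checks by comparing coefficients:
$$\begin{aligned}
&|\eta+\alpha|^2+(1+\varepsilon^2)|w|^2-2\langle w,\omega\rangle-2(1-\varepsilon^2)\langle\eta,w\rangle\\
&\quad=\tfrac12|\eta+\alpha-w+\omega|^2+\tfrac1{2\varepsilon^2}\big|\varepsilon^2(\eta+w)+\alpha-\omega\big|^2+\big(\varepsilon^2|w|^2-|\omega|^2\big)\\
&\qquad+\tfrac{1-\varepsilon^2}2\big(|\eta-w|^2-\varepsilon^{-2}|\alpha-\omega|^2\big).
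\end{aligned}$$
The first three terms on the right are nonnegative, and the last bracket equals $q(s-1,t-1)$. Moreover $\langle\eta,w\rangle=(s+t)\Delta^2/2$. By (11),
$$|\eta+\alpha|^2+F\ge(1-\varepsilon^2)\Delta^2\Big(\frac{s+t}2+\kappa\Big)\ge2(1-\varepsilon^2)\Delta^2\kappa.$$
Now take $s=c/\rho_i$ and $t=c/\rho_j$ with $c>0$, so that $\eta+\alpha=c(y_i'-y_j')$. Dividing by $c$ gives
$$c\,|y_i'-y_j'|^2+\frac Fc\ge\frac{2(1-\varepsilon^2)\Delta^2}{\sqrt{\rho_i\rho_j}}.$$
Taking the infimum over $c$ proves the lemma. ∎

**Proof of Theorem 5.1.** All diameters are positive by Theorem 4.1. Condition on the signs of the earlier layers. This fixes $Y$, $O$ and a farthest pair $i,j$. Then $u_l=\sigma o_l/|\lambda|$ for a uniform sign $\sigma$, so $\mathbb E\rho_l^2\le1+\varepsilon^2$ for every $l$.

For an attention or Lipschitz block, $\mathbb EF=(1+\varepsilon^2)\Delta^2$ and $\mathbb E[\rho_i\rho_j]\le1+\varepsilon^2$. Lemma A.2 and Cauchy–Schwarz give
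$$\mathbb E\frac1{\Delta'}\le\frac{\sqrt{\mathbb EF\cdot\mathbb E[\rho_i\rho_j]}}{(1-\varepsilon^2)\Delta^2}\le\frac{1+\varepsilon^2}{1-\varepsilon^2}\cdot\frac1\Delta.\tag{12}$$

For a recurrent block, Lemma A.1(b) and convexity of $1/x$ give
$$\frac\Delta{\Delta'}\le\frac12\left(\frac{\rho_i}{1+p_i}+\frac{\rho_j}{1+p_j}\right).$$
Each of $p_i,p_j$ is $\sigma$ times a constant of modulus at most $\varepsilon$. Hence
$$\mathbb E(1+p_i)^{-2}=\frac{1+p_i^2}{(1-p_i^2)^2}\le\frac{1+\varepsilon^2}{(1-\varepsilon^2)^2},$$
and likewise for $j$. Cauchy–Schwarz again bounds $\mathbb E[1/\Delta']$ by the right-hand side of (12).

Thus $Z_K=\widetilde R_K\Delta_0/\Delta_K$ is a nonnegative supermartingale with $Z_0=1$, which proves (6). Ville's inequality (Ville, 1939) states that such a process satisfies $\mathbb P(\sup_KZ_K\ge1/\delta)\le\delta$. Together with (2), this gives the two simultaneous bounds.

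For optimality, use [Sys-A] with the two tokens $(\cos\theta,\pm\sin\theta)$, keeping the weights fixed whatever the signs. In the hard attention limit, layer $k$ multiplies the slopes by $r_k^{\sigma_k}$, where $r_k=(1-\varepsilon_k)/(1+\varepsilon_k)$. There are finitely many sign sequences, so limits commute with the expectation. As $\theta\to0$,
$$\mathbb E\frac{\Delta_0}{\Delta_K}\longrightarrow\prod_{k=1}^K\frac{r_k+r_k^{-1}}2=\frac1{\widetilde R_K}.\qquad∎$$

### A.5 Proofs of Corollary 5.2 and Proposition 5.3

**Proof of Corollary 5.2.** If $\sum\varepsilon_k<\infty$, then $\inf_KR_K>0$. If $\sum\varepsilon_k^2<\infty$, then $\inf_K\widetilde R_K>0$. Sufficiency follows from Theorem 4.1, and from Theorem 5.1 with $\delta\to0$.

For necessity, use uniform attention ($W_Q=0$) and the two tokens $e^{\pm\mathrm i\theta}\in\mathbb C\cong\mathbb R^2$, with $0<\theta<\pi/4$. Let $2\theta_k$ be the angle between the tokens after layer $k$.

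(i) Take $W_V=\operatorname{sign}(\lambda_k)g_kI$. Then $\tan\theta_k=\tan\theta_{k-1}/(1+\varepsilon_k)$, which tends to zero if $\sum\varepsilon_k=\infty$.

(ii) Let $W_V$ be multiplication by $\mathrm ig_k$. The layer commutes with rotations, so we may assume that its input is $e^{\pm\mathrm i\theta_{k-1}}$. Put $t=\tan\theta_{k-1}<1$. Up to a common sign, the outputs point in the directions $1+\mathrm i(\sigma_k\varepsilon_k\pm t)$. For either value of $\sigma_k$, their angle is acute and
$$\tan2\theta_k=\frac{2t}{1-t^2+\varepsilon_k^2}\le\frac{\tan2\theta_{k-1}}{1+\varepsilon_k^2}.$$
If $\sum\varepsilon_k^2=\infty$, then $\theta_k\to0$ for every sequence of signs. ∎

**Proof of Proposition 5.3.** Let $\widehat Y^{(k)}=\sigma_1\cdots\sigma_kY^{(k)}$, which has the same value of $\mu$ as $Y^{(k)}$. Given the earlier signs, its $i$-th row evolves by $y'=(y+\sigma_kv)/\rho$. Here $v$ is fixed, $|v|=|o_i^{(k)}|/|\lambda_k|$ and $\rho=|y+\sigma_kv|$.

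Since $y=\mathbb E[\rho y']$, we have
$$y-\mathbb Ey'=\mathbb E[\rho-1]\,y+\mathbb E[(\rho-1)(y'-y)].$$
Now $1\le\mathbb E\rho\le\sqrt{1+|v|^2}$ and $|\rho-1|\le|v|$. Together with (10), this gives $|y-\mathbb Ey'|\le\frac52|v|^2$.

The quantity $|y-y_i^{(0)}|^2=2-2\langle y,y_i^{(0)}\rangle$ therefore grows by at most $5|v|^2$ in conditional expectation. Summing over rows and layers gives
$$\mathbb E\|\widehat Y^{(K)}-Y^{(0)}\|_F^2\le5\sum_{k=1}^K\mathbb E\|O^{(k)}\|_F^2/\lambda_k^2.$$
The claim follows because $\mu$ is 1-Lipschitz. ∎
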